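# When Is BFGS Faster than DFP? Exact Worst-Case Factors for Ill-Conditioned Quadratics with Inexact Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract:** Krutikov et al. proved that, after one inexact descent step on a quadratic function, the next BFGS direction is at least as orthogonal to the previous one as the next DFP direction. They attributed the advantage of BFGS to this fact. In this article, we compare the two methods over entire runs. We consider strongly convex quadratics of arbitrary dimension, line searches with relative error at most $\eta<1$, and initial matrices whose eigenvalues relative to the inverse Hessian lie in an interval $[m,M]$ containing 1. We find the worst-case linear convergence factor of BFGS in closed form. We also find the factor of DFP, provided that $\eta\le1/8$ or that $M/m$ is large enough in terms of $\eta$. It equals the BFGS factor at another, explicitly determined, value of the error. Under the same proviso, a single inequality decides which method is faster in the worst case, and DFP is strictly faster when $m=1$ and $M>1+\eta$. If, in addition, $M/m\ge(1+\eta)/(1-\eta)$ and each method receives its best initial scaling, the two factors coincide.

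**Keywords:** quasi-Newton method; BFGS; DFP; inexact line search; convergence rate; initial scaling

**MSC:** 90C53

## 1. Introduction

The Broyden–Fletcher–Goldfarb–Shanno (BFGS) and Davidon–Fletcher–Powell (DFP) methods are the two classical quasi-Newton methods [2]. With an exact one-dimensional descent, they generate the same points [3], and on quadratics these are the conjugate gradient iterates. Any difference between them therefore comes from errors in the step length.

Powell [4] showed that DFP with unit steps can be far slower than BFGS on quadratics of two variables. Global convergence under the Wolfe conditions holds on uniformly convex functions for the convex Broyden class without DFP [5], and it can fail for DFP on non-quadratic functions [6].

For unit steps and condition number $\kappa$, Rodomanov and Nesterov [7] obtained the linear factor $1-1/\kappa$ for both methods on quadratics. Their superlinear estimates start after order $n\ln\kappa$ iterations for BFGS and $n\kappa\ln\kappa$ iterations for DFP. Jin, Jiang and Mokhtari [8] proved a factor of the form $1-\mathrm{const}/\kappa$ for BFGS with Wolfe steps on strongly convex functions. These are upper estimates, so they do not rank the methods.

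Krutikov et al. [1] regard the steps as learning vectors for the metric matrix. Their main theorem (Theorem 9 in [1]) applies both updates to the same state on a quadratic function. It shows that the cosine between adjacent directions is no larger for BFGS than for DFP, and that DFP reduces the trace of the matrix on the orthogonal complement of the step. The theorem concerns one iteration and gives no convergence rate. The influence of the initial scaling is discussed in [1] qualitatively and experimentally.

In this paper, we replace the one-step comparison with an exact comparison of worst-case convergence factors. The worst case is taken over quadratics of all dimensions, over line searches with relative error at most $\eta$, and over initial matrices with relative spectrum in $[m,M]\ni1$. The BFGS factor is found for all values of the parameters. The DFP factor is bounded from below for all values, and the bound is exact if $\eta\le1/8$ or $M/m\ge\kappa_0(\eta)$. In this range, we determine precisely when BFGS has the advantage, and we show that the advantage can be reversed. For $M/m\ge(1+\eta)/(1-\eta)$, it vanishes under optimal scaling. To our knowledge, these factors and their comparison have not been published before.

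Two ideas come from other areas. Our recursion for a resolvent, and its algebraic fixed point, follow the technique of coefficient stripping for Jacobi matrices [9]. The appearance of a widened spectral interval resembles Greenbaum's analysis of perturbed conjugate gradients [10]. No result of these works is needed in the proofs.

The paper has the following structure. Section 2 describes one iteration by a scalar identity. Section 3 constructs slow runs. Sections 4 and 5 prove matching upper estimates for BFGS and DFP. Section 6 compares the methods, Section 7 treats the initial matrix, and Section 8 concludes.

## 2. Quasi-Newton Methods with Inexact Descent on Quadratic Functions

Let $f(x)=\frac12\langle x-x^*,A(x-x^*)\rangle$, where $A>0$ and $x\in R^n$. For a fixed $\eta\in(0,1)$, consider the process

$$x^{k+1}=x^k-\beta_kH^k\nabla f(x^k),\qquad |\langle\nabla f(x^{k+1}),\Delta x^k\rangle|\le\eta\,|\langle\nabla f(x^k),\Delta x^k\rangle|. \tag{1}$$

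Here $\beta_k>0$, $\Delta x^k=x^{k+1}-x^k$, and $H^k>0$ is updated by the BFGS or the DFP equation. The inequality is the strong Wolfe curvature condition. If the process reaches $x^*$, it stays there.

Both methods are invariant under linear changes of variables ([1], Section 4), so we take $A=I$. We omit the index $k$ and mark the next iteration by a plus sign. Put $r=x-x^*$, $B=H^{-1}$, and

$$h=\langle r,Hr\rangle,\qquad \alpha=\frac{h}{\|Hr\|^2},\qquad z=\frac{Hr}{\|Hr\|},\qquad P=I-zz^T. \tag{2}$$

The exact step length is $\alpha=\langle z,Bz\rangle$, and $\langle r,z\rangle=\sqrt{\alpha h}$. If we write $\beta=(1-e)\alpha$, then (1) becomes

$$r^+=Pr+e\sqrt{\alpha h}\,z,\qquad |e|\le\eta. \tag{3}$$

The two updating equations are

$$H^+_{BFGS}=PHP+zz^T,\qquad B^+_{DFP}=PBP+zz^T. \tag{4}$$

The second is equivalent to $H^+_{DFP}=H-Hzz^TH/\langle z,Hz\rangle+zz^T$.

**Assumption 1.** *The eigenvalues of $H^0A$ lie in $[m,M]$, where $0<m\le1\le M$. We write $\kappa=M/m$.*

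Each update in (4) compresses $H$ or $B$ to $z^\perp$ and adds the eigenvalue 1. Hence the spectrum of every $H^k$ lies in $[m,M]$, a property that goes back to Fletcher [11]. In particular, $1/M\le\alpha\le1/m$.

Let $E_k$ be the supremum of $f(x^k)/f(x^0)=\|r^k\|^2/\|r^0\|^2$ over all dimensions, all initial data satisfying Assumption 1, and all steps satisfying (1). The *worst-case factor* of a method, denoted by $\sigma_{BFGS}$ or $\sigma_{DFP}$, is

$$\limsup_{k\to\infty}E_k^{1/(2k)}. \tag{5}$$

For complex $\lambda\notin[m,M]$, with the scalar product extended bilinearly, define

$$a(\lambda)=\lambda\langle r,(I-\lambda B)^{-1}r\rangle,\qquad W(\lambda)=h+a(\lambda)=\langle Hr,(H-\lambda I)^{-1}Hr\rangle. \tag{6}$$

We also need two quantities that depend on the method:

$$\begin{aligned}&\text{BFGS:}&&\delta=1,&&Z=W/h;\\ &\text{DFP:}&&\delta=\alpha\lambda,&&Z=1+\alpha\lambda W/h=\langle z,(I-\lambda B)^{-1}z\rangle.\end{aligned} \tag{7}$$

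The function $Z$ has no zeros outside $[m,M]$. Both $a$ and $Z$ are positive for $0<\lambda<m$ and negative for $\lambda>M$. For each such real $\lambda$, the ratio $|a(\lambda)|/\|r\|^2$ lies between positive constants depending only on $\lambda,m,M$.

The function $a$ determines $\|r\|$, $h$ and $\alpha$, because

$$a'(0)=\|r\|^2,\qquad a(\lambda)=-h-\frac{h}{\alpha\lambda}+O(\lambda^{-2})\quad(\lambda\to\infty). \tag{8}$$

**Lemma 1.** *For both methods and all $\lambda\notin[m,M]$,*

$$\frac{\delta\,a^+(\lambda)}{h}=1-\alpha\lambda-\frac1Z+\frac{\delta\,e^2\alpha\lambda}{1-\lambda}. \tag{9}$$

*Moreover, $1-\alpha\lambda-1/Z\ge0$ for $0<\lambda<m$.*

**Proof of Lemma 1.** Put $v=Pr$ and $g=Hr$. Since $H^+z=z$, Equation (3) gives

$$a^+=a_\perp+\frac{e^2\alpha h\lambda}{1-\lambda},\qquad a_\perp=\lambda\langle v,(I-\lambda B^+)^{-1}v\rangle.$$

Here $a_\perp\ge0$ for $0<\lambda<m$. It remains to show that $\delta a_\perp/h=1-\alpha\lambda-1/Z$.

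If a symmetric $X$ and its compression $X_\perp$ to $z^\perp$ are invertible, block inversion gives

$$\langle v,X_\perp^{-1}v\rangle=\langle r,X^{-1}r\rangle-\frac{\langle r,X^{-1}g\rangle^2}{\langle g,X^{-1}g\rangle}.$$

For BFGS, take $X=H-\lambda I$. Then $a=\lambda\|r\|^2+\lambda^2\langle r,X^{-1}r\rangle=\lambda\langle r,X^{-1}g\rangle$ and $W=\langle g,X^{-1}g\rangle$. Therefore,

$$a_\perp=\lambda\|v\|^2+\lambda^2\langle v,X_\perp^{-1}v\rangle=a-\alpha\lambda h-\frac{a^2}{W}=h\Big(1-\alpha\lambda-\frac1Z\Big).$$

For DFP, take $X=I-\lambda B$. Then $\langle r,X^{-1}g\rangle=W$ and $\langle g,X^{-1}g\rangle=hZ/\alpha$. Therefore,

$$a_\perp=a-\frac{\alpha\lambda W^2}{hZ}=\frac WZ-h,$$

and multiplication by $\alpha\lambda/h$ completes the proof. □

Formulas (2)–(4), (6)–(9) and their proofs remain valid in a real Hilbert space.

## 3. Self-Similar Runs and Lower Estimates of the Convergence Rate

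For $0\le\xi<1$, define

$$\Phi_\xi(\lambda)=\lambda\Big(1-\frac{\xi^2}{1-\lambda}\Big)=(1-\xi^2)\lambda-\frac{\xi^2\lambda^2}{1-\lambda}. \tag{10}$$

Let $\xi>0$. On $(0,1)$, this function is concave, with maximum $(1-\xi)^2$ at $1-\xi$. On $(1,\infty)$, it is convex, with minimum $(1+\xi)^2$ at $1+\xi$. Put

$$\bar m=\min\{m,1-\xi\},\quad \bar M=\max\{M,1+\xi\},\quad m_\xi=\Phi_\xi(\bar m),\quad M_\xi=\Phi_\xi(\bar M), \tag{11}$$

$$\sigma(\xi)=\frac{\sqrt{M_\xi}-\sqrt{m_\xi}}{\sqrt{M_\xi}+\sqrt{m_\xi}}. \tag{12}$$

Thus, $\sigma(\xi)$ is the conjugate gradient factor of the widened interval $[m_\xi,M_\xi]\supset[m,M]$.

The *effective error* $\tilde\eta$ of the DFP method is defined by

$$\Psi(\tilde\eta)=\eta,\qquad \Psi(\xi)=\frac{2\xi}{(1-\xi^2)\big(m_\xi^{-1/2}+M_\xi^{-1/2}\big)}. \tag{13}$$

**Lemma 2.** *The functions $\sigma$ and $\Psi$ are strictly increasing on $(0,1)$. Equation (13) has a unique root, and $\tilde\eta\ge\eta/(2-\eta)$.*

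**Proof of Lemma 2.** The number $m_\xi$ is the maximum of $\Phi_\xi$ on $(0,m]\setminus\{1\}$, so it strictly decreases with $\xi$. Similarly, $M_\xi$ strictly increases. This proves the claim for $\sigma$, and it shows that the second term of

$$\frac2{\Psi(\xi)}=\frac{1-\xi^2}{\xi\sqrt{m_\xi}}+\frac{1-\xi^2}{\xi\sqrt{M_\xi}}$$

decreases. For $\xi\ge1-m$, the first term equals $1+1/\xi$. For $\xi<1-m$, its square is proportional to $(1-y)^2/(y(1-m-y))$, where $y=\xi^2$. Since $1-m-y>\xi(1-\xi)$, the logarithmic derivative in $y$ is

$$\frac1{1-m-y}-\frac{1+y}{y(1-y)}<\frac{\xi+y}{y(1-y)}-\frac{1+y}{y(1-y)}<0.$$

Hence $\Psi$ is strictly increasing. It is continuous, with limits 0 and 1 at the endpoints.

Finally, $m_\xi\le(1-\xi)^2$ gives $\Psi(\xi)\le2\xi/(1+\xi)$, and the last claim follows. □

For a given $\xi\in(0,1)$, write

$$s=\sigma(\xi),\qquad c=\frac4{(\sqrt{M_\xi}+\sqrt{m_\xi})^2},\qquad T(\lambda)=1+s^2-c\,\Phi_\xi(\lambda). \tag{14}$$

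Then $cm_\xi=(1-s)^2$ and $cM_\xi=(1+s)^2$, so $T(\bar m)=2s$ and $T(\bar M)=-2s$.

**Lemma 3.** *There is a positive measure $\nu$ on $[m,M]$ with total mass $1/c$ whose transform $\mathcal Z(\lambda)=\int d\nu(\zeta)/(\zeta-\lambda)$ satisfies*

$$s^2\mathcal Z+\frac1{\mathcal Z}=T,\qquad \mathcal Z(0)=1,\qquad \mathcal Z'(0)=\frac{c(1-\xi^2)}{1-s^2}. \tag{15}$$

**Proof of Lemma 3.** The equation $T=2s$ has roots $\bar m=\lambda_1\le\lambda_2<1$. The equation $T=-2s$ has roots $1<\lambda_3\le\lambda_4=\bar M$. Consequently,

$$T^2-4s^2=S^2,\qquad S(\lambda)=\frac{c}{1-\lambda}\prod_{j=1}^4\sqrt{\lambda-\lambda_j},$$

with principal square roots.

Let $\Sigma$ be the union of those of the intervals $[\lambda_1,\lambda_2]$ and $[\lambda_3,\lambda_4]$ that have positive length. The first has positive length only if $\bar m=m$, and the second only if $\bar M=M$. Hence $\Sigma\subset[m,M]$.

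The function

$$\mathcal Z=\frac{T-S}{2s^2}=\frac2{T+S}$$

is analytic outside $\Sigma\cup\{1\}$, is bounded near $\Sigma$, and solves the first equation in (15). It has the following properties.

1. At infinity, $S\sim T\sim-c\lambda$, so $\mathcal Z\sim-1/(c\lambda)$.
2. At $\lambda=1$, the product of the square roots equals $-\xi^2$, so $\mathcal Z\sim c\xi^2/(s^2(1-\lambda))$.
3. On the upper side of $(\lambda_1,\lambda_2)$, the product is a positive multiple of $-i$. On the upper side of $(\lambda_3,\lambda_4)$, it is a positive multiple of $i$. In both cases, $\operatorname{Im}S<0$ and $\operatorname{Im}\mathcal Z>0$.

By Cauchy's formula, $\mathcal Z$ is the transform of the positive measure with density $\pi^{-1}\operatorname{Im}\mathcal Z(\zeta+i0)$ on $\Sigma$ and an atom $c\xi^2/s^2$ at 1. Its mass is $1/c$ by Property 1.

Since $S(0)=1-s^2$, we have $\mathcal Z(0)=1$. Differentiating the first equation in (15) gives $\mathcal Z'(0)$. □

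For $\xi=\tilde\eta$, put

$$\alpha_*=\mathcal Z'(0)=\frac{1-\xi^2}{\sqrt{m_\xi M_\xi}}. \tag{16}$$

Equation (13) says that $\eta^2\alpha_*^2=c\xi^2$. In this case, (10) and (14) give

$$T(\lambda)=1+s^2-(1-s^2)\alpha_*\lambda+\frac{\eta^2\alpha_*^2\lambda^2}{1-\lambda}. \tag{17}$$

**Theorem 1.** *Let $s=\sigma(\eta)$ for BFGS and $s=\sigma(\tilde\eta)$ for DFP. For every $K$, there is a problem of dimension at most $K+2$, satisfying Assumption 1, on which the method with $e_k=\eta$ gives*

$$\|r^k\|=s^k\|r^0\|,\qquad k=0,\dots,K.$$

*In particular, $\sigma_{BFGS}\ge\sigma(\eta)$ and $\sigma_{DFP}\ge\sigma(\tilde\eta)$.*

**Proof of Theorem 1.** We first work in $L^2(\nu)$, where $H^0$ is multiplication by $\zeta$.

For BFGS, take $\xi=\eta$ and $r^0=\zeta^{-1}$. Then $h=1$, $\alpha=c$ and $Z=\mathcal Z$. By (9) and (15),

$$a^+/h=T-s^2-1/\mathcal Z=s^2(\mathcal Z-1)=s^2a/h.$$

For DFP, take $\xi=\tilde\eta$ and $r^0=\zeta^{-3/2}$. Then $\|H^0r^0\|=1$, $h=\alpha=\alpha_*$ and $Z=\mathcal Z$. By (9), (15) and (17),

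$$\alpha_*\lambda a^+/h=T-s^2-s^2\alpha_*\lambda-1/\mathcal Z=s^2(\mathcal Z-1-\alpha_*\lambda)=s^2\alpha_*\lambda a/h.$$

In both cases, $a^+=s^2a$ identically. By (8), we have $\|r^+\|=s\|r\|$, $h^+=s^2h$ and $\alpha^+=\alpha$. Hence $Z^+=Z$, and the argument repeats at every iteration.

To pass to finite dimension, let $\mathcal K_j=\operatorname{span}\{r^0,H^0r^0,\dots,(H^0)^jr^0\}$. Induction with (3) and the equations for $H^+$ shows that $r^k\in\mathcal K_k$, that $z^k\in\mathcal K_{k+1}$, and that the range of the symmetric operator $H^k-H^0$ lies in $\mathcal K_{k+1}$.

During the first $K$ iterations, $H^0$ is therefore applied only to vectors of $\mathcal K_K$. Compressing $H^0$ to $\mathcal K_{K+1}$ leaves these iterations unchanged and keeps the spectrum in $[m,M]$. □

The steps in Theorem 1 are shorter than the exact ones. They therefore also satisfy the Armijo condition with any constant up to $1/2$.

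## 4. The Convergence Factor of the BFGS Method

**Theorem 2.** *Under Assumption 1, $\sigma_{BFGS}=\sigma(\eta)$ for every $\eta\in(0,1)$.*

**Proof of Theorem 2.** Since $a=h(Z-1)$, Equation (9) implies, for any real $q$,

$$a^+-q^2a=h\Big[(1-q)^2-\alpha\Phi_{|e|}(\lambda)-\frac{(1-qZ)^2}{Z}\Big]. \tag{18}$$

Take $\xi=\eta$ in (11), and fix $0<\lambda<\bar m$ and $\hat\lambda>\bar M$. Put $\varphi=\Phi_\eta(\lambda)$ and $\hat\varphi=\Phi_\eta(\hat\lambda)$, so that $0<\varphi<\hat\varphi$. Choose $q\in(0,1)$ with $(1-q)^2/\varphi=(1+q)^2/\hat\varphi$.

Apply (18) at $\lambda$ with $q$, and at $\hat\lambda$ with $-q$. The signs of $Z$ and the bound $|e|\le\eta$ give

$$a^+(\lambda)\le q^2a(\lambda)+h[(1-q)^2-\alpha\varphi],\qquad |a^+(\hat\lambda)|\le q^2|a(\hat\lambda)|+h[\alpha\hat\varphi-(1+q)^2].$$

Hence $V=a(\lambda)/\varphi+|a(\hat\lambda)|/\hat\varphi$ satisfies $V^+\le q^2V$. Since $V$ is comparable to $\|r\|^2$ uniformly in the dimension, $\sigma_{BFGS}\le q$.

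As $\lambda\uparrow\bar m$ and $\hat\lambda\downarrow\bar M$, we have $q\to\sigma(\eta)$. Theorem 1 gives the opposite inequality. □

## 5. The Convergence Factor of the DFP Method

For DFP, the terms containing $\alpha$ do not cancel in a linear combination of $a(\lambda)$ and $a(\hat\lambda)$. We use a product of powers instead.

For $0<\varepsilon<1$ and $\hat\varepsilon>0$, put $u=\sqrt{1-\varepsilon(1+t)}$, $\hat u=\sqrt{1+\hat\varepsilon(1+t)}$, and

$$F(t)=\begin{cases}\dfrac{1-tu}{1+t},&0\le t\le1-\varepsilon,\\[2mm] \sqrt{\varepsilon(1-t)},&1-\varepsilon\le t\le1,\end{cases}\qquad\quad \hat F(t)=\frac{t\hat u-1}{1+t},\quad t\ge1. \tag{19}$$

On the first branch, $u\ge1-\varepsilon\ge t$. The two branches agree at $t=1-\varepsilon$.

**Lemma 4.** *Let $0<\lambda<m$ and $\hat\lambda>M$. Put $\varepsilon=\eta^2/(1-\lambda)$ and $\hat\varepsilon=\eta^2/(\hat\lambda-1)$, and suppose that $\varepsilon<1$. Then every DFP iteration satisfies*

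$$a^+(\lambda)\le F(\alpha\lambda)^2a(\lambda),\qquad |a^+(\hat\lambda)|\le\hat F(\alpha\hat\lambda)^2|a(\hat\lambda)|.$$

**Proof of Lemma 4.** Define $Q(q,t,\varepsilon)=(1-q)^2-(1-q^2)t+\varepsilon t^2$. With $t=\alpha\lambda$, we have $ta/h=Z-1-t$. Thus, (9) gives, for any real $q$,

$$\frac th(a^+-q^2a)=Q\Big(q,t,\frac{e^2}{1-\lambda}\Big)-\frac{(1-qZ)^2}{Z}. \tag{20}$$

At $\lambda$, we have $t<1$, and the right-hand side is at most $Q(q,t,\varepsilon)$. If $t\le1-\varepsilon$, this quadratic vanishes at its smaller root $q=F(t)$.

If $t>1-\varepsilon$, take $q=1-t$, for which $Q=t^2(t+\varepsilon-1)>0$. Lemma 1 gives $Z\ge1/(1-t)$, that is, $h\le a(1-t)/t$. Therefore,

$$a^+\le(1-t)^2a+(1-t)(t+\varepsilon-1)a=\varepsilon(1-t)a.$$

At $\hat\lambda$, we have $t>1$ and $Z<0$. The right-hand side of (20) is then at least $Q(q,t,-\hat\varepsilon)$, which vanishes at $q=-\hat F(t)$. Since $a,a^+\le0$, the second inequality follows. □

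A large $\alpha$ improves the first estimate of Lemma 4, and a small $\alpha$ improves the second. The next lemma gives conditions under which varying $\alpha$ cannot slow down both estimates at once.

**Lemma 5.** *For each $\varepsilon_0<1$, there is $t_0(\varepsilon_0)>0$ with the following property. Let $0<t_*\le1-\varepsilon$, $\hat t_*\ge1$, and $F(t_*)=\hat F(\hat t_*)=s<1$. Suppose that either*

*(a) $\varepsilon\le1/4$, or*

*(b) $\varepsilon\le\varepsilon_0$ and $t_*\le t_0(\varepsilon_0)$.*

*Then there is $\theta>0$ such that*

$$F(\tau t_*)\,\hat F(\tau\hat t_*)^\theta\le s^{1+\theta}\qquad\text{for }1/\hat t_*\le\tau\le1/t_*. \tag{21}$$

**Proof of Lemma 5.** Put $\ell=-\ln F$ and $\hat\ell=\ln\hat F$. Differentiation gives

$$\ell'(t)=\frac{(1+u)(2+t-t/u)}{2(1+t)(1-tu)}\quad(t\le1-\varepsilon),\qquad \ell'(t)=\frac1{2(1-t)}\quad(t\ge1-\varepsilon). \tag{22}$$

Thus, $\ell'$ is positive and continuous on $[0,1)$. Implicit differentiation of $Q(-\hat F,t,-\hat\varepsilon)=0$ gives

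$$\hat\ell'(t)=\frac{\psi^2+\hat\varepsilon}{2\hat F\hat u},\qquad \psi=\frac{1+\hat F}{t}=\frac{1+\hat u}{1+t}. \tag{23}$$

Define

$$\theta=\frac{t_*\ell'(t_*)}{\hat t_*\hat\ell'(\hat t_*)},\qquad G(\tau)=\ell(\tau t_*)-\theta\hat\ell(\tau\hat t_*).$$

The endpoint $\tau t_*=1$ in (21) is trivial. Elsewhere, we must show that $G(\tau)\ge G(1)$. Note that

$$G'(\tau)=t_*\ell'(t_*)\Big[\frac{\ell'(\tau t_*)}{\ell'(t_*)}-\frac{\hat\ell'(\tau\hat t_*)}{\hat\ell'(\hat t_*)}\Big]. \tag{24}$$

*Step 1: The second ratio in (24).* The product $\hat F\hat u$ increases with $t$, while

$$(1+t)\psi^2=\Big(\frac1{\sqrt{1+t}}+\sqrt{\hat\varepsilon+\frac1{1+t}}\Big)^2$$

decreases. Since $\hat t_*\ge1$, we obtain, for $\tau\ge1$,

$$\frac{\psi(\tau\hat t_*)^2}{\psi(\hat t_*)^2}\le\frac{1+\hat t_*}{1+\tau\hat t_*}\le\frac2{1+\tau}.$$

Both inequalities are reversed for $\tau\le1$. Also, $Q(-s,\hat t_*,-\hat\varepsilon)=0$ and $s<1$ imply $\hat\varepsilon<\psi(\hat t_*)^2$. By (23),

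$$\frac{\hat\ell'(\tau\hat t_*)}{\hat\ell'(\hat t_*)}\le\chi(\tau):=\frac12+\frac1{1+\tau}\qquad(\tau\ge1), \tag{25}$$

and the reverse inequality holds for $\tau\le1$.

*Step 2: A sufficient condition.* Suppose that $t_*\le t_1\le1$ and

$$\sqrt{t_1+t}\;\ell'(t)\ \text{ is nondecreasing on }[0,t_1). \tag{26}$$

For $\tau\le1$, the first ratio in (24) is then at most

$$\sqrt{\frac{t_1+t_*}{t_1+\tau t_*}}\le\sqrt{\frac2{1+\tau}}\le\chi(\tau).$$

For $1\le\tau<t_1/t_*$, it is at least

$$\sqrt{\frac{t_1+t_*}{t_1+\tau t_*}}\ge\sqrt{\frac{1+\tau}{2\tau}}\ge\chi(\tau).$$

The last inequality is equivalent to $(\tau-1)^2(\tau+2)\ge0$. Together with Step 1, this gives $G(\tau)\ge G(1)$ whenever $\tau t_*<t_1$.

*Step 3: Case (a).* We verify (26) with $t_1=1$. On the second branch, $\ell'$ increases. On the first branch,

$$(\ln\ell')'+\frac1{2(1+t)}=\frac{u'}{1+u}+\frac{1-1/u+tu'/u^2}{2+t-t/u}+\frac{u+tu'}{1-tu}-\frac1{2(1+t)}.$$

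Here $u\ge3/4$, $t\le u$, and $-1/6\le u'=-\varepsilon/(2u)\le0$. It follows that

$$\frac1u-1=\frac{\varepsilon(1+t)}{u(1+u)}\le\frac{4(1+t)}{21},\qquad 2+t-\frac tu\ge\frac74,$$

$$u+tu'\ge0.86-\frac t3,\qquad \frac1{1-tu}\ge1+\frac{3t}4.$$

The four terms are therefore at least $-0.1$, $-0.11-0.28t$, $0.86+0.06t$ and $-0.5+0.25t$, respectively. Their sum is positive.

*Step 4: Case (b).* The function $\ell$ is smooth in $(t,\varepsilon)$ near the compact segment $\{0\}\times[0,\varepsilon_0]$. Moreover, $\ell'(0)=1+u_0$, where $u_0=\sqrt{1-\varepsilon}$. Hence there is $t_1=t_1(\varepsilon_0)\in(0,1-\varepsilon_0)$ such that $(\ln\ell')'\ge-1/(4t_1)$ on $[0,t_1]$. This implies (26).

We take $t_0\le t_1$. By Step 2, only $t=\tau t_*\in[t_1,1)$ remains. Integration of (25) gives

$$G(\tau)-G(1)\ge\ell(t)-\ell(t_*)-\ell'(t_*)\Big[\frac{t-t_*}2+t_*\ln\frac{1+\tau}2\Big]=\ell(t)-\frac{(1+u_0)t}2+o(1)$$

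as $t_*\to0$. Since $1\le\tau\le1/t_*$, the remainder is uniform in $t$ and in $\varepsilon\le\varepsilon_0$. It does not involve $\hat\varepsilon$ or $\hat t_*$.

By (19), $F(t)^2\le(1-t)\max\{1-t,\varepsilon\}$. Therefore,

$$2\ell(t)-(1+u_0)t\ge\frac{t^2}2+\min\{t,u_0^2\}-u_0t\ge\frac{t^2}4\ge\frac{t_1^2}4.$$

The middle inequality follows from $u_0\le1$ and $(t/2-u_0)^2\ge0$. Thus, $G(\tau)>G(1)$ if $t_0$ is small enough. □

Define $\kappa_0(\eta)=4/t_0(\eta(2-\eta))^2$.

**Assumption 2.** *Either $\eta\le\max\{\frac18,\frac12\sqrt{1-m}\}$, or $\kappa\ge\kappa_0(\eta)$.*

**Theorem 3.** *Under Assumptions 1 and 2, $\sigma_{DFP}=\sigma(\tilde\eta)$, where $\tilde\eta$ is the root of (13).*

**Proof of Theorem 3.** Use (11), (14) and (16) with $\xi=\tilde\eta$, and put

$$\varepsilon=\frac{\eta^2}{1-\bar m},\qquad\hat\varepsilon=\frac{\eta^2}{\bar M-1},\qquad t_*=\alpha_*\bar m,\qquad\hat t_*=\alpha_*\bar M.$$

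We check the conditions of Lemma 5. By Lemma 2, $\varepsilon\le\eta^2/\xi\le\eta(2-\eta)<1$. The number $\alpha_*$ is an exact step length in the run of Theorem 1, so $\alpha_*\ge1/M$ and $\hat t_*\ge1$.

Since $m_\xi/\bar m\ge1-\xi$ and $\sqrt{m_\xi/M_\xi}\le(1-\xi)/(1+\xi)$, we have

$$\frac{t_*}{1-s}=\frac{(1-\xi^2)\bar m}{2m_\xi}\Big(1+\sqrt{\frac{m_\xi}{M_\xi}}\Big)\le1.$$

In particular, $t_*\le1-s\le2/\sqrt\kappa$.

By (17), $Q(s,t_*,\varepsilon)=0$ and $Q(-s,\hat t_*,-\hat\varepsilon)=0$. The second equation gives $\hat F(\hat t_*)=s$.

The convex quadratic $Q(\cdot,t_*,\varepsilon)$ has its minimum at $1/(1+t_*)>1-t_*\ge s$. Hence $s$ is its smaller root, and

$$0\ge Q(1-t_*,t_*,\varepsilon)=t_*^2(t_*+\varepsilon-1).$$

Thus, $t_*\le1-\varepsilon$ and $F(t_*)=s$.

The first alternative of Assumption 2 implies $\varepsilon\le1/4$. The second implies Condition (b) with $\varepsilon_0=\eta(2-\eta)$. Let $\theta$ be given by Lemma 5.

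Now take $0<\lambda<\bar m$ and $\hat\lambda>\bar M$, and put $V=a(\lambda)|a(\hat\lambda)|^\theta$. By Lemma 4,

$$V^+\le\Gamma^2V,\qquad\Gamma=\max_{1/M\le\alpha\le1/m}F(\alpha\lambda)\hat F(\alpha\hat\lambda)^\theta,$$

where $F$ and $\hat F$ use the parameters belonging to $\lambda$ and $\hat\lambda$. Since $V$ is comparable to $\|r\|^{2(1+\theta)}$ uniformly in the dimension, $\sigma_{DFP}^{1+\theta}\le\Gamma$.

The functions in (19) are jointly continuous in their arguments and parameters. As $(\lambda,\hat\lambda)\to(\bar m,\bar M)$, the limit of $\Gamma$ is therefore at most $s^{1+\theta}$, by (21) with $\tau=\alpha/\alpha_*$. Hence $\sigma_{DFP}\le s$, and Theorem 1 gives equality. □

## 6. Comparison of the BFGS Equation and the DFP Equation

**Theorem 4.** *Let Assumption 1 hold, and put*

$$J=\frac{1-\eta^2}{2}\Big(\frac1{\sqrt{m_\eta}}+\frac1{\sqrt{M_\eta}}\Big). \tag{27}$$

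*If $J>1$, then $\sigma_{BFGS}<\sigma_{DFP}$. If Assumption 2 also holds, then $\sigma_{DFP}-\sigma_{BFGS}$ has the same sign as $J-1$, and it vanishes exactly when $J=1$.*

**Proof of Theorem 4.** We have $\Psi(\eta)=\eta/J$. By Lemma 2, the numbers $J-1$, $\tilde\eta-\eta$ and $\sigma(\tilde\eta)-\sigma(\eta)$ have the same sign. The first statement follows from Theorems 1 and 2, and the second from Theorems 2 and 3. □

Theorem 4 has the following consequences.

1. If $M=1$ and $m<1-\eta$, then $J>1$. Thus, BFGS is strictly faster in the worst case when the initial matrix underestimates $A^{-1}$ in this way.
2. If $m=1$ and $M>1+\eta$, then $J<1$. Under Assumption 2, DFP is strictly faster in the worst case when the initial matrix overestimates $A^{-1}$ in this way.
3. The one-step inequality of Theorem 9 in [1] holds in both situations. Orthogonality of adjacent learning vectors alone therefore does not decide which method has the better worst-case rate.

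## 7. The Choice of the Initial Metric Matrix

Let the spectrum of $A$ lie in $[\mu,L]$, and let $H^0=\omega I$ with $1/L\le\omega\le1/\mu$. After a change of variables, this is the class of Assumption 1 with $m=\omega\mu$ and $M=\omega L$. The ratio $\kappa=L/\mu$ is fixed, while $m$ ranges over $[1/\kappa,1]$.

**Theorem 5.** *Let $\kappa\ge(1+\eta)/(1-\eta)$ and*

$$\sigma_0(\kappa)=\frac{\kappa+1-2\sqrt{\kappa(1-\eta^2)}}{\kappa-1}. \tag{28}$$

*Then the following statements hold.*

1. *For every $m\in[1/\kappa,1]$ and $M=\kappa m$, both $\sigma_{BFGS}$ and $\sigma_{DFP}$ are at least $\sigma_0(\kappa)$.*
2. *BFGS attains this value at $m=\sqrt{(1-\eta^2)/\kappa}$.*
3. *If $\eta\le1/8$ or $\kappa\ge\kappa_0(\eta)$, then DFP attains the same value at*

$$m=1-\frac{(\kappa-1)(1+\sigma_0)^2}{\kappa\,[(1+\sigma_0)^2+\kappa(1-\sigma_0)^2]}. \tag{29}$$

**Proof of Theorem 5.** Put $\rho=1-\eta^2$. With $y=\frac12\ln\kappa$, we have $\sigma_0=(\cosh y-\sqrt\rho)/\sinh y$. This increases when $\sqrt\rho\cosh y\ge1$, which is the stated range of $\kappa$. Since $\bar\kappa=\bar M/\bar m\ge\kappa$, it suffices in Statement 1 to prove the lower bound $\sigma_0(\bar\kappa)$.

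For BFGS, (10) gives

$$\frac{M_\eta}{m_\eta}=\bar\kappa\,\frac{\bar\kappa+\rho-b}{\rho\bar\kappa+1-b},\qquad b=\frac\rho{\bar m}+\bar M\ge2\sqrt{\rho\bar\kappa}.$$

The denominator is positive and smaller than the numerator, so the fraction increases with $b$. Substituting $b=2\sqrt{\rho\bar\kappa}$ yields $\sigma(\eta)\ge\sigma_0(\bar\kappa)$. At $m=\sqrt{\rho/\kappa}$, we have $\bar m=m$ and $\bar M=M$, and equality holds.

For DFP, let $s=\sigma(\tilde\eta)$, $d=1-s$, $D=1+s$, and

$$w=\frac{dD}{\alpha_*\bar m},\qquad U=D^2-w,\qquad U'=w-\bar\kappa d^2.$$

By (17), the equations $T(\bar m)=2s$ and $T(\bar M)=-2s$ become

$$wU(1-\bar m)=\eta^2D^2,\qquad wU'(\bar M-1)=\eta^2\bar\kappa^2d^2. \tag{30}$$

Hence $U,U'>0$. Substitution into $\bar\kappa(1-\bar m)+\bar M-1=\bar\kappa-1$ gives

$$\frac1U+\frac1{U'}=\frac{\bar\kappa-1}{\eta^2\bar\kappa}.$$

Therefore,

$$(1+s)^2-\bar\kappa(1-s)^2=U+U'\ge\frac{4\eta^2\bar\kappa}{\bar\kappa-1}.$$

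The left-hand side increases with $s\in(0,1)$, and equality holds at $s=\sigma_0(\bar\kappa)$. Together with Theorem 1, this proves Statement 1.

For Statement 3, we reverse the calculation. Take $s=\sigma_0(\kappa)$, $U=U'=2\eta^2\kappa/(\kappa-1)$, and $w=(D^2+\kappa d^2)/2$. Define $m<1<M$ by (30) with the bars removed. Then $M=\kappa m$, and $m$ is given by (29).

Put $\alpha_*=dD/(wm)$, and define $c>0$ and $\xi\in(0,1)$ by

$$c\xi^2=\eta^2\alpha_*^2,\qquad c(1-\xi^2)=dD\alpha_*.$$

The function (17) then equals $1+s^2-c\Phi_\xi$, with $T(m)=2s$ and $T(M)=-2s$. Differentiating and using (30), we obtain

$$T'(m)=\frac{d\alpha_*w}{D}\Big(\frac{U^2}{\eta^2D^2}-1\Big),\qquad T'(M)=\frac{D\alpha_*w}{\kappa d}\Big(\frac{U^2}{\eta^2\kappa^2d^2}-1\Big).$$

Since $D=2(\kappa-\sqrt{\kappa\rho})/(\kappa-1)$ and $d=2(\sqrt{\kappa\rho}-1)/(\kappa-1)$, each of the inequalities $U\le\eta D$ and $U\le\eta\kappa d$ is equivalent to $\kappa\ge(1+\eta)/(1-\eta)$. Both derivatives are thus nonpositive, which means that $m\le1-\xi$ and $M\ge1+\xi$.

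Consequently, $m_\xi=d^2/c$ and $M_\xi=D^2/c$. This gives $\sigma(\xi)=s$ and $\Psi(\xi)=\eta$, and Theorem 3 completes the proof. □

The two optimal scalings are very different. For BFGS, $\omega=\sqrt{(1-\eta^2)/(\mu L)}$. For DFP, $\omega\mu\to(1-\eta^2)/(2-\eta^2)$ as $\kappa\to\infty$. Table 1 shows the effect of the scaling on ill-conditioned problems.

**Table 1.** Leading terms of $1-\sigma_{BFGS}$ and $1-\sigma_{DFP}$ for fixed $\eta\in(0,1)$ and $\kappa\to\infty$.

| Initial matrix | BFGS | DFP |
|---|---|---|
| $I/L$ | $2\sqrt{\dfrac{1-\eta}{(1+\eta)\kappa}}$ | $\dfrac{1+\sqrt{1-\eta^2}}{\eta\kappa}$ |
| $I/\mu$ | $\dfrac{2(1-\eta)}{\sqrt\kappa}$ | $\dfrac{4(1-\eta)}{(2-\eta)\sqrt\kappa}$ |
| Best $\omega\in[1/L,1/\mu]$ | $2\sqrt{\dfrac{1-\eta^2}{\kappa}}$ | $2\sqrt{\dfrac{1-\eta^2}{\kappa}}$ |

The BFGS column and the last row follow from (12) and (28). For DFP with $H^0=I/\mu$, Equation (13) gives $\tilde\eta\to\eta/(2-\eta)$, and (12) applies.

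For DFP with $H^0=I/L$, Equation (13) gives $\tilde\eta\to1$, so $\eta\alpha_*=\tilde\eta\sqrt c\to1$. Moreover, $\bar m=m$ for large $\kappa$, since otherwise (13) would give $\tilde\eta=\eta$. The entry then follows from $1-F(t_*)=t_*(1+u)/(1+t_*)$ with $t_*=\alpha_*/\kappa$.

In the second row, $\ln\sigma_{BFGS}/\ln\sigma_{DFP}\to1-\eta/2$. For the common value $\eta=0.9$, the asymptotic worst-case number of iterations per digit of accuracy for DFP thus tends to 55% of that for BFGS. The difference between the first two rows agrees with the experiments in [1], where enlarging the initial matrix greatly improved DFP.

## 8. Conclusions

On quadratic functions, the worst-case factor of BFGS with an inexact descent is the conjugate gradient factor of an explicitly widened interval. Under Assumption 2, the factor of DFP is given by the same formula with the effective error (13). The number (27) then decides which method is faster. Under the conditions of Theorem 5, the best factors of the two methods are equal, so the worst-case advantage of BFGS is a matter of initial scaling.

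These statements concern the worst case over all dimensions in exact arithmetic. They do not order the two methods on every individual problem. We have not computed $\kappa_0(\eta)$ numerically. Outside Assumption 2, we have proved only that $\sigma_{DFP}\ge\sigma(\tilde\eta)$, and we leave the question of equality open.
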